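\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thrm}{Theorem}
\newtheorem{prep}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{\rm\bfseries Remark}[section]
\newtheorem{definition}{\rm\bfseries Definition}[section]
\newtheorem{lemma}{\rm\bfseries Lemma}[section]
\newtheorem{example}{\rm\bfseries Example}[section]
\newcommand{\im}{\operatorname{Im}}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}

\begin{document}
\title{Structural Controllability of an Infinite Consensus Network with Multiple Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies countably many agents that obey the consensus law on a locally finite graph, under the commands of an arbitrary set of leaders. The network is called structurally controllable if it is almost surely approximately controllable in $\ell^2$ for every choice of independent weights that have densities and uniformly bounded weighted degrees. It is proved that an undirected network has this property if and only if it is leader-follower connected and contains no \textit{ray dilation}, an obstruction that finite graphs cannot have. For an infinite connected undirected graph, the least number of leaders equals the largest number of disjoint infinite paths. A different necessary and sufficient condition is obtained for directed networks. For identically distributed weights on a periodic undirected graph of bounded degree, either any one leader suffices or no finite set does, and the latter happens exactly when the Laplacian has absolutely continuous spectrum. Leaders placed independently with any fixed positive probability almost surely suffice on every infinite connected undirected graph.
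\end{abstract}

\section{Introduction}
Structural controllability makes it possible to decide from a graph alone whether a system is controllable for almost all values of its parameters. Lin \cite{lin} introduced the notion for single-input linear systems and found two obstructions, namely inaccessible nodes and dilations. The multi-input case was treated in \cite{shields}, and the reference \cite{lsb} used the theory to count the driver nodes of large networks.

In these works the nonzero entries of the pair $(A,B)$ vary independently. Dependent entries were handled by linear parameterization in \cite{corfmat} and \cite{liumorse}, and symmetric matrices were studied in \cite{menara}. Such dependence is present in the leader-follower consensus model of \cite{tanner}. Following \cite{zamani}, Kazemi, Zamani and Chen \cite{kzc} proved, with the dependence taken into account, that a finite consensus network is structurally controllable if and only if it is leader-follower connected. Dilations play no role there, and one leader suffices for a connected graph of any size.

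This conclusion does not tell us what survives as the network grows. The references \cite{sun}, \cite{pasq} and \cite{eny} showed that large networks with few inputs can need prohibitive energy to reach the worst target. A more modest demand is that one given follower can be displaced, with the others left approximately at rest, using an energy that stays bounded as the network grows. This is equivalent to approximate controllability of the limiting infinite network (Proposition \ref{p:trunc}). To our knowledge, no graph-theoretic characterization is available in that setting. The closest results concern random Schr\"odinger operators. Simon \cite{simon} proved that a single site is almost surely cyclic for the point spectrum of the Anderson model, and Jak\v{s}i\'c and Last \cite{jl} extended this to the singular spectrum. Neither result decides cyclicity when absolutely continuous spectrum may be present.

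In this paper, we characterize structural controllability for all locally finite graphs and all leader sets. Throughout, the weights are independent, have densities, and give uniformly bounded weighted degrees. Structural controllability means almost sure approximate controllability under every such law. The results are as follows.
\begin{itemize}
\item Dilations reappear at infinity. An undirected network is structurally controllable if and only if it is leader-follower connected and has no ray dilation (Theorem \ref{t:und}). If the graph is infinite and connected, the least number of leaders is the largest number of disjoint rays (Corollary \ref{c:fin}).
\item A directed network is structurally controllable if and only if it has no vertex dilation (Theorem \ref{t:dir}). The two conditions differ. Thus, unlike in a finite network, the dependence $w_{ij}=w_{ji}$ changes the answer.
\item Call an infinite connected undirected graph \textit{periodic} if its automorphism group has an infinite orbit. For identically distributed weights on a periodic graph of bounded degree, either any one leader suffices or no finite set does. The second case is equivalent to the presence of absolutely continuous spectrum, and it occurs on regular trees of degree at least three with nearly equal weights (Theorem \ref{t:iid}).
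\item On every infinite connected undirected graph, leaders placed at random with any positive density almost surely suffice (Theorem \ref{t:rand}).
\end{itemize}

Section \ref{s:pre} collects the terminology and the known results that we use, and Section \ref{s:prob} formulates the problem. Undirected and directed topologies are treated in Sections \ref{s:und} and \ref{s:dir}. Sections \ref{s:iid} and \ref{s:rand} deal with identically distributed weights and with randomly placed leaders. Concluding remarks are given in Section \ref{s:con}.

\section{PRELIMINARIES}\label{s:pre}
\subsection{Controllability}
Consider $\dot x=Ax+Bu$, where $A$ and $B$ are bounded operators between real Hilbert spaces. In this paper, \textit{controllable} means approximately controllable: the states reachable from the origin at time $T>0$ with square-integrable inputs form a dense set. A vector $y$ is orthogonal to these states if and only if $B^\top e^{A^\top t}y=0$ on $[0,T]$, that is,
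\begin{equation}\label{e:kalman}
B^\top (A^\top)^n y=0\quad\text{for all } n\ge0 .
\end{equation}
Hence controllability does not depend on $T$, and it reduces to Kalman's condition in finite dimension \cite{trig}.

\subsection{Graph Notation}
The graph $\G$ has a finite or countable node set $V$ and no self-loops. It is always \textit{locally finite}, i.e., each node meets finitely many links. We write $j\to i$ for a link from $j$ to $i$. A link of an undirected graph can be traversed both ways. A \textit{ray} is an infinite sequence $v_0\to v_1\to\cdots$ of distinct nodes, and rays are \textit{disjoint} if they share no node. For $U\subset V$, put
\[
\partial U=\{j\notin U: j\to i\text{ for some }i\in U\},\qquad \bar U=U\cup\partial U .
\]
Let $\kappa(X)$ be the supremum of the number of disjoint rays that start in $X$, and let $\kappa(\G)=\kappa(V)$.

\begin{prep}[\cite{hall}]\label{p:hall}
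A possibly infinite family of finite sets $\Gamma(j)$ has distinct representatives if and only if $|\Gamma(X)|\ge|X|$ for every finite index set $X$, where $\Gamma(X)=\bigcup_{j\in X}\Gamma(j)$.
\end{prep}

\begin{prep}\label{p:menger}
Let $\G$ be undirected and connected, and let $X,Y\subset V$ be finite.
\begin{enumerate}
\item[(a)] Some set of $\kappa(X)$ nodes meets every ray that starts in $X$.
\item[(b)] If $\kappa(X)=|X|<|Y|=\kappa(Y)$, then $\kappa(X\cup\{u\})=|X|+1$ for some $u\in Y\setminus X$.
\end{enumerate}
\end{prep}

Indeed, replace rays by paths to the complement of the ball of radius $n$ about a fixed node. Then (a) is Menger's theorem and (b) is the matroid property of linkable sets \cite{perfect}. By K\"onig's lemma, the largest number of such disjoint paths from a given finite set $X$ equals $\kappa(X)$ for all large $n$.

\subsection{Linear Parameterization}
Let $\delta_v$, $v\in V$, be the standard basis of $\ell^2(V)$. Each link $e=(j\to i)$ carries one parameter $w_e=w_{ij}>0$, with $w_{ij}=w_{ji}$ in the undirected case. As in \cite{kzc}, the Laplacian is written as
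\begin{equation}\label{e:lp}
L=\sum_e c_ew_er_e,\qquad r_e=(\delta_i-\delta_j)^\top ,
\end{equation}
where $c_e=r_e^\top$ for undirected graphs and $c_e=\delta_i$ for directed graphs. The submatrix with rows $Y$ and columns $X$ is denoted by $L_{Y,X}$.

A probability law for the weights is \textit{admissible} if the $w_e$ are independent and each has a density on some interval $(0,\bar w_e]$, where
\begin{equation}\label{e:bound}
\sup_{v\in V}\ \sum_{e\ni v}\bar w_e<\infty .
\end{equation}
The sum runs over all links that meet $v$. Condition \eqref{e:bound} makes $L$ bounded on $\ell^2(V)$. A \textit{box} is a product of nondegenerate intervals of positive weights whose upper ends satisfy \eqref{e:bound}. The uniform law on a box is admissible. Under any admissible law the weights are almost surely algebraically independent over $\mathbb Q$.

\subsection{Operator-Theoretic Terminology}
Let $H$ be a bounded real symmetric operator on $\ell^2(V)$, complexified when necessary. For real vectors $\phi,\psi$, let $\mu_{\phi\psi}$ be their spectral measure, and put
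\[
g_{\phi\psi}(z)=\phi^\top(H-z)^{-1}\psi=\int\frac{d\mu_{\phi\psi}(\lambda)}{\lambda-z},\quad \im z>0 .
\]
The space is the orthogonal sum of the absolutely continuous (a.c.) subspace and the singular subspace. The projection onto the latter is denoted by $P_{\rm s}$. A closed $H$-invariant subspace is invariant under all bounded Borel functions of $H$, including $P_{\rm s}$. The following facts can be found in \cite{jaksic} and \cite{cima}. Part (c) is Poltoratski's theorem \cite{polt}.

\begin{prep}\label{p:spec}
\begin{enumerate}
\item[(a)] The limit $g_{\phi\psi}(\lambda)=\lim_{\eta\downarrow0}g_{\phi\psi}(\lambda+{\rm i}\eta)$ exists and is finite for Lebesgue almost every $\lambda$. It is nonzero almost everywhere unless $\mu_{\phi\psi}=0$, and $\pi^{-1}\im g_{\phi\psi}(\lambda)$ is the density of the a.c.\ part of $\mu_{\phi\psi}$. For an absolute constant $C_0$ and all $a>0$,
\begin{equation}\label{e:weak}
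\operatorname{Leb}\{\lambda:|g_{\phi\psi}(\lambda)|>a\}\le C_0\|\phi\|\|\psi\|/a .
\end{equation}
\item[(b)] If a superscript $\tau$ refers to $H+\tau cc^\top$, then
\begin{equation}\label{e:rank1}
g^\tau_{\phi\psi}=g_{\phi\psi}-\frac{\tau g_{\phi c}\,g_{c\psi}}{1+\tau g_{cc}} .
\end{equation}
For every Lebesgue null set $Z$, we have $\mu^\tau_{cc}(Z)=0$ for almost every $\tau$.
\item[(c)] If $\mu_{\phi c}=h\,\mu_{cc}$, then $(g_{\phi c}/g_{cc})(\lambda+{\rm i}\eta)\to h(\lambda)$ as $\eta\downarrow0$, almost everywhere with respect to the singular part of $\mu_{cc}$.
\end{enumerate}
\end{prep}

We also use two classical theorems \cite{rs}. By Wiener's theorem, if the spectral measure of $y$ has no atoms, then the time average of $|(e^{{\rm i}tH}y)_v|^2$ tends to zero for each $v$. By the Kato--Rosenblum theorem, a finite-rank perturbation preserves the a.c.\ part of $H$ up to unitary equivalence. The spectral projections of $L$ depend measurably on the weights \cite{cl}.

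Finally, the \textit{a.c.\ multiplicity} $\rho(\lambda)$ is the supremum of the ranks of the matrices $[\im g_{\phi_a\phi_b}(\lambda)]$ over finite families of finitely supported real vectors. If $l$ vectors generate the whole space under $H$, then $\rho\le l$ almost everywhere. Indeed, $H$ is then a sum of at most $l$ cyclic operators, and in the spectral representation these matrices are Gram matrices of vectors in $\mathbb C^l$.

\section{Problem Formulation}\label{s:prob}
Let $S\subset V$ be the set of leaders and $F=V\setminus S$ the set of followers. Either set may be infinite. Each follower obeys
\[
\dot x_i=-\sum_{j\to i}w_{ij}(x_i-x_j),
\]
and the states of the leaders are the inputs. This gives
\begin{equation}\label{e:sys}
\dot x=Ax+Bu,\qquad A=-L_{F,F},\quad B=-L_{F,S},
\end{equation}
with $x\in\ell^2(F)$ and $u\in\ell^2(S)$. Define
\begin{align*}
\R&=\operatorname{span}\{L^n\delta_s: s\in S,\ n\ge0\},\\
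\N&=\R^\perp=\{y\in\ell^2(V): (L^\top)^ny=0\text{ on }S\text{ for all }n\ge 0\}.
\end{align*}
If $y$ vanishes on $S$, then $L^\top y$ equals $-A^\top y$ on $F$ and $-B^\top y$ on $S$. By induction, $\N$ consists of the solutions of \eqref{e:kalman}, extended by zero. Hence \eqref{e:sys} is controllable if and only if $\N=\{0\}$.

There is no Lebesgue measure on infinitely many weights. To keep ``almost all weights'' a property of the graph, we require it for all admissible laws.

\begin{definition}
The system \eqref{e:sys} is \textit{structurally controllable} if it is controllable with probability one under every admissible law.
\end{definition}

For finite graphs this is the usual notion. The next proposition explains what controllability of \eqref{e:sys} says about large finite networks. Fix $T$, bounded weights as in \eqref{e:bound}, and finite sets $V_n\uparrow V$. Let $\mathcal J_n(v,\varepsilon)$ be the least value of $\int_0^T\|u\|^2dt$ that steers the network induced on $V_n$ from the origin to within distance $\varepsilon$ of $\delta_v$. It is infinite if no input does so.

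\begin{prep}\label{p:trunc}
If \eqref{e:sys} is controllable, then $\limsup_n\mathcal J_n(v,\varepsilon)<\infty$ for all $v\in F$ and $\varepsilon>0$. Otherwise, $\mathcal J_n(v,\varepsilon)\to\infty$ for some $v\in F$ and $\varepsilon>0$.
\end{prep}

\subsection*{Proof of Proposition \ref{p:trunc}}
The truncated Laplacians are uniformly bounded and converge strongly to $L$, and the same holds for their adjoints. Hence the input-to-state maps satisfy $\Phi_n\to\Phi$ and $\Phi_n^\top\to\Phi^\top$ strongly. In the first case, an input with $\|\Phi u-\delta_v\|<\varepsilon$ works for all large $n$. In the second case, take a unit vector $y\in\N$, a node with $y_v\ne0$, and $\varepsilon=|y_v|/2$. Every successful input satisfies $\varepsilon\le|y^\top\Phi_nu|\le\|\Phi_n^\top y\|\|u\|$, and $\Phi_n^\top y\to0$. \hfill$\blacksquare$

\medskip
The network is \textit{leader-follower connected} if every follower can be reached by a path from a leader. The new obstructions are the following.

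\begin{definition}
Let $U$ be a nonempty set of followers. An \textit{outlet} of $U$ is a family of disjoint rays, one starting at each node of $\partial U$, whose later nodes all lie in $U$. The set $U$ is a \textit{vertex dilation} if some outlet misses a node of $U$. It is a \textit{ray dilation} if some outlet is disjoint from a ray contained in $U$.
\end{definition}

In a dilation of \cite{lin}, a set of nodes outnumbers the nodes that feed it. In a ray dilation, the routes to infinity inside $U$ outnumber the nodes that feed $U$.

\begin{example}\label{x:line}
Let $\G$ be the line $\mathbb Z$ with the single leader $0$, and let $U=F$. The ray $0,1,2,\ldots$ is an outlet, and it is disjoint from the ray $-1,-2,\ldots$. Thus $U$ is a ray dilation.
\end{example}

\section{Structural Controllability of Multi-agent Systems with Undirected Topology}\label{s:und}
We need four lemmas before the main result. The first three hold for both undirected and directed graphs.

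Given a nonempty $U\subset F$, associate with each $j\in\bar U$ the finite nonempty set
\[
\Gamma(j)=\{i\in U: i=j\text{ or }j\to i\}.
\]
A \textit{matching} of $X\subset\bar U$ is an injective map $m$ on $X$ with $m(j)\in\Gamma(j)$.

\begin{lemma}\label{l:match}
Let $U\subset F$ be nonempty.
\begin{enumerate}
\item[(a)] If some matching of $\bar U$ is not onto $U$, then $U$ is a ray dilation. If some matching of $\bar U$ has a fixed point, then $U$ is a vertex dilation.
\item[(b)] If $U$ is not a ray dilation, then some finite nonempty $X\subset\bar U$ has a matching onto $\Gamma(X)$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Lemma \ref{l:match}}
(a) Let $v,v'\in\bar U$ lie outside the image of $m$. If $m^a(v)=m^b(v')$ with $a\le b$, injectivity gives $v=m^{b-a}(v')$, so $a=b$ and $v=v'$. Hence the sequences $v,m(v),m^2(v),\ldots$ are disjoint rays and contain no fixed point. Those with $v\in\partial U$ form an outlet, and both claims follow.

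(b) Fix $u\in U$. Suppose that $|\Gamma(X)|>|X|$ for every finite nonempty $X\subset\bar U$. Proposition \ref{p:hall}, applied to the sets $\Gamma(j)\setminus\{u\}$, then gives a matching of $\bar U$ that misses $u$, contrary to (a). Hence there is a minimal finite nonempty $X$ with $|\Gamma(X)|\le|X|$. Minimality, or $\Gamma(j)\neq\emptyset$ when $|X|=1$, gives $|\Gamma(X)|=|X|$ and Hall's condition for all subsets of $X$. Proposition \ref{p:hall} supplies the matching. \hfill$\blacksquare$

\medskip
The next lemma takes care of the dependence among the entries of $L$.

\begin{lemma}\label{l:minor}
Suppose that the network is leader-follower connected and that a finite set $X\subset\bar U$ has a matching $m$ onto $Y\subset U$. Then $\det L_{Y,X}$ is a nonzero polynomial in the weights.
\end{lemma}

\subsection*{Proof of Lemma \ref{l:minor}}
Iterating $m$ from each node of $X\setminus Y$ gives disjoint paths that end in $Y\setminus X$. They cover $Y\setminus X$, since the two sets have the same size. Let $O\subset X\cap Y$ consist of the nodes on none of these paths. For $i\in Y\setminus O$, let $p(i)$ be the predecessor of $i$ on its path. For $i\in O$, let $p(i)$ be the predecessor of $i$ on a shortest path from $S$.

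Give weight one to the links $p(i)\to i$, $i\in Y$, and weight zero to all others. By \eqref{e:lp}, $L_{Y,X}=CR$ with square factors. The columns of $C$ are the vectors $c_e$ of these links restricted to $Y$, and the rows of $R$ are their vectors $r_e$ restricted to $X$.

A vector in $\ker R$ is a function $f$ that vanishes outside $X$ and satisfies $f_i=f_{p(i)}$ for $i\in Y$. It is constant on each path, and each path ends outside $X$, so it vanishes on the paths. It then vanishes on $O$ by induction on the distance from $S$. Thus $R$ is invertible. In the directed case $C$ is the identity. In the undirected case the same argument applies to $\ker C^\top$, because each path starts outside $Y$. \hfill$\blacksquare$

\begin{lemma}\label{l:elim}
Let $Z$ be a linear map on a real vector space. Let the vectors $q_v$, $v\in V$, of this space vanish for $v\in S$ and satisfy
\begin{equation}\label{e:rel}
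Zq_j=\sum_iL_{ij}q_i\quad\text{for all }j\in V.
\end{equation}
Put $U=\{v:q_v\ne0\}$. Let $X\subset\bar U$ and $\Gamma(X)\subset Y\subset U$ be finite sets with $|X|=|Y|$, and let $\Delta(z)=\det(L-zI)_{Y,X}$. Then $\Delta(Z)q_i=0$ for all $i\in Y$.
\end{lemma}

\subsection*{Proof of Lemma \ref{l:elim}}
For $j\in X$, every nonzero vector in \eqref{e:rel} has its index in $\Gamma(j)\subset Y$. Therefore $\sum_{i\in Y}(L_{ij}-I_{ij}Z)q_i=0$ for all $j\in X$. The coefficients are polynomials in $Z$, so we can multiply by the adjugate matrix. \hfill$\blacksquare$

\medskip
The last lemma is the theorem of Jak\v{s}i\'c and Last \cite{jl} in the form that we need. Their random perturbations act along orthonormal vectors, whereas the $c_e$ are not orthogonal. We therefore give the proof, which follows their method.

\begin{lemma}\label{l:sing}
Let $\G$ be undirected and leader-follower connected. Under every admissible law, $\N$ is almost surely contained in the a.c.\ subspace of $L$.
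\end{lemma}

\subsection*{Proof of Lemma \ref{l:sing}}
Fix a leader $s$ and a link $e$ in its component. Put $b=\delta_s$, $c=c_e$ and $\tau=w_e$, so that $L=H+\tau cc^\top$ with $H$ independent of $\tau$. Take a shortest path from $s$ to an end of $e$, and let $n$ be its length. Then $b^\top H^nc$ is a nonzero polynomial in the other weights, since it equals $\pm1$ when the path has unit weights and the rest are zero. We may thus fix the other weights and assume that $\mu_{bc}\ne0$.

The closed span $\mathcal K$ of the vectors $L^kc$ does not depend on $\tau$, and $L=H$ on $\mathcal K^\perp$. Write $b=b_1+b_2$ with $b_1\in\mathcal K$ and $b_2\perp\mathcal K$. By \eqref{e:rank1}, $g^\tau_{bc}/g^\tau_{cc}=g_{bc}/g_{cc}$. By Proposition \ref{p:spec}(a), there is a Lebesgue null Borel set $Z_0$, independent of $\tau$, outside which this ratio has a finite nonzero limit. Enlarge $Z_0$ so that it also carries the singular part of $\mu_{b_2b_2}$. By Proposition \ref{p:spec}(b), $\mu_{cc}^\tau(Z_0)=0$ almost surely.

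Write $b_1=h(L)c$ with $h\in L^2(\mu^\tau_{cc})$. By Proposition \ref{p:spec}(c), the singular part of $\mu^\tau_{cc}$ is carried by a Lebesgue null set $Z_1$, disjoint from $Z_0$, on which $h\ne0$. Note that $\mu_{b_2b_2}(Z_1)=0$. Let $f_k=1/h$ on $Z_1\cap\{|h|>1/k\}$ and $f_k=0$ elsewhere. Then
\[
f_k(L)b=(f_kh)(L)c\longrightarrow P_{\rm s}c ,
\]
so $P_{\rm s}c$ lies in the closure $\overline\R$.

Almost surely this holds for all pairs $s,e$, and clearly $P_{\rm s}\delta_s\in\overline\R$. Every $\delta_v$ is the sum of some $\delta_s$ and of vectors $\pm c_e$ along a path. Hence $\overline\R$ contains the singular subspace. \hfill$\blacksquare$

\medskip
We can now state the main result.

\begin{thrm}\label{t:und}
Let $\G$ be undirected and locally finite, and let $S$ be arbitrary. The system \eqref{e:sys} is structurally controllable if and only if it is leader-follower connected and has no ray dilation. If this condition fails, there is a box in which no choice of weights is controllable.
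\end{thrm}

\subsection*{Proof of Sufficiency}
Almost surely the weights are algebraically independent and the conclusion of Lemma \ref{l:sing} holds. Fix such weights and suppose that $\N\ne\{0\}$. The orthogonal projection $Q$ onto $\N$ commutes with $L$, so the vectors $q_v=Q\delta_v$ satisfy \eqref{e:rel} with $Z=L$. The set $U=\{v:q_v\ne0\}$ is nonempty and contains no leader.

Since $U$ is not a ray dilation, Lemma \ref{l:match}(b) gives a finite nonempty $X$ matched onto $Y=\Gamma(X)$. The polynomial $\Delta(z)=\det(L-zI)_{Y,X}$ satisfies $\Delta(0)\ne0$ by Lemma \ref{l:minor}. By Lemma \ref{l:elim}, $\Delta(L)q_i=0$ for $i\in Y$. Hence the spectral measure of the nonzero vector $q_i\in\N$ is carried by the finitely many roots of $\Delta$. This contradicts Lemma \ref{l:sing}.

\subsection*{Proof of Necessity}
If a component has no leader, every vector supported on it lies in $\N$, whatever the weights are.

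Now let $U$ be a ray dilation. We construct a continuum of standing waves supported in $U$ and superpose them into an element of $\N$. Take an outlet together with a further ray $u_0,u_1,\ldots$ in $U$ that is disjoint from it. Let $w^0_e=1$ on the links of all these rays and $w_e^0=0$ elsewhere, and let $L_0$ be the corresponding Laplacian. Choose $\varepsilon_e>0$ with $\sum_e\varepsilon_e\le1/16$, and take any weights in the box
\begin{equation}\label{e:box}
w^0_e<w_e\le w^0_e+\varepsilon_e .
\end{equation}
By local finiteness, Laplacians act on arbitrary functions on $V$. The difference $D=L-L_0$ satisfies
\begin{equation}\label{e:beta}
|(D\psi)_v|\le\beta_v\|\psi\|_\infty,\quad \beta_v=2\sum_{e\ni v}\varepsilon_e,\quad\sum_v\beta_v\le\tfrac14 .
\end{equation}

For $\theta\in\Theta=[\pi/3,2\pi/3]$, put $\lambda=2-2\cos\theta\in[1,3]$. Let $\phi^\theta$ equal $\cos((n+\frac12)\theta)$ at $u_n$ and zero elsewhere. Then $L_0\phi^\theta=\lambda\phi^\theta$. For $v\in\bar U$, define a function $k_v^\theta$ as follows. If $v=v_a$ lies on one of the chosen rays $v_0,v_1,\ldots$, set
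\[
k^\theta_v(v_n)=-\frac{\sin((n-a)\theta)}{\sin\theta}\quad(n>a),
\]
and $k_v^\theta=0$ elsewhere. If $v$ lies on none of them, then $v\in U$, and we set $k_v^\theta=-\delta_v/\lambda$. In both cases $k^\theta_v$ is supported in $U$, and
\[
(L_0-\lambda)k_v^\theta=\delta_v,\qquad\|k_v^\theta\|_\infty\le2 .
\]
Consider the equation of Lippmann--Schwinger type
\begin{equation}\label{e:ls}
\psi=\phi^\theta-\sum_{v\in\bar U}(D\psi)_v\,k_v^\theta
\end{equation}
for bounded functions supported in $U$. By \eqref{e:beta}, its right side is a contraction with constant $1/2$. It thus has a solution $\psi^\theta$ with $\|\psi^\theta\|_\infty\le2$. Each coordinate of $\psi^\theta$ is continuous in $\theta$, because the iteration converges uniformly. Since $D\psi^\theta$ is supported in $\bar U$, applying $L_0-\lambda$ to \eqref{e:ls} gives $L\psi^\theta=\lambda\psi^\theta$ on all of $V$.

Put $y=\int_\Theta\psi^\theta d\theta$ and $y^0=\int_\Theta\phi^\theta d\theta$, coordinatewise. The functions $\cos((n+\frac12)\theta)$ form an orthogonal basis of $L^2(0,\pi)$, so Parseval's identity gives $\|y^0\|^2=\pi^2/6>1$. For any measurable $f$ with $|f|\le1$, we have
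\[
\Big\|\int_\Theta f(\theta)k_v^\theta\,d\theta\Big\|\le2 .
\]
This is immediate when $v$ is off the rays. Otherwise, Bessel's inequality for the sines bounds the square of the left side by $\frac\pi2\cdot\frac\pi3\cdot\frac43<4$. Integrating \eqref{e:ls} now yields $\|y-y^0\|\le\sum_v4\beta_v\le1$. Hence $y\in\ell^2(V)$ and $y\ne0$. Finally, $L^ny=\int_\Theta\lambda^n\psi^\theta d\theta$ is supported in $U$ for every $n$, so $y\in\N$. \hfill$\blacksquare$

\medskip
A finite graph has no rays, so Theorem \ref{t:und} contains the theorems of \cite{kzc}. For finitely many leaders the condition takes a simpler form.

\begin{cor}\label{c:fin}
Let $\G$ be undirected, connected and infinite, and let $S$ be finite. The system \eqref{e:sys} is structurally controllable if and only if $\kappa(S)=\kappa(\G)$. In particular, the least number of leaders is $\kappa(\G)$, and no finite set suffices when $\kappa(\G)=\infty$.
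\end{cor}

\subsection*{Proof of Corollary \ref{c:fin}}
Let $\kappa(S)=\kappa(\G)=k$. Then $1\le k<\infty$, so $S\neq\emptyset$. Suppose that $U$ is a ray dilation. Then $\bar U$ contains $|\partial U|+1$ disjoint rays. Among $k$ disjoint rays starting in $S$, each one that meets $\bar U$ meets $\partial U$, so at least $k-|\partial U|$ of them avoid $\bar U$. Together these give $k+1$ disjoint rays, which is impossible.

Conversely, let $k=\kappa(S)<\kappa(\G)$. By Proposition \ref{p:menger}(a), a set $X$ of $k$ nodes meets all rays from $S$. The union $U$ of the infinite components of $\G-X$ contains no leader, and $\partial U\subset X$. Each of $k$ disjoint rays from $S$ meets $X$ exactly once, so $\kappa(X)=k$. Let $Y$ be the set of initial nodes of $k+1$ disjoint rays. By Proposition \ref{p:menger}(b), there are $k+1$ disjoint rays starting in $X\cup\{u\}$ for some $u\notin X$. Apart from the initial nodes in $X$, they avoid $X$ and hence lie in $U$. Thus $U$ is a ray dilation. \hfill$\blacksquare$

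\medskip
For instance, a line needs two leaders, a two-way infinite strip of width $k$ needs $2k$, and the square lattice needs infinitely many. In the last case the leaders may be very sparse.

\begin{cor}\label{c:sub}
Let $\G$ be undirected and connected, with bounded degree. Suppose that its balls $V_n$ about a fixed node satisfy $|V_n|^{1/n}\to1$. If every follower is within a fixed distance $d$ of a leader, then \eqref{e:sys} is structurally controllable.
\end{cor}

\subsection*{Proof of Corollary \ref{c:sub}}
Suppose that a nonempty $U\subset F$ has an outlet. Let $a_n=|U\cap V_n|$, and let $M$ bound the size of all balls of radius $d$. Each node of $U$ is within distance $d$ of $\partial U$, so $|\partial U\cap V_{n+d}|\ge a_n/M$. The rays from these nodes pass through distinct nodes of $U\cap(V_{n+d+1}\setminus V_{n+d})$. Hence $a_{n+d+1}\ge(1+1/M)a_n$, which forces exponential growth. \hfill$\blacksquare$

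\begin{example}
The growth assumption cannot be dropped. Take a tree with all degrees at least three, and leaders at mutual distances at least three. Root it at a follower. Every node has a child that is a follower. Choosing one such child for each node gives a matching of $\bar F=V$ that misses the root. By Lemma \ref{l:match}(a), $F$ is a ray dilation. This applies even when every follower is adjacent to a leader.
\end{example}

\begin{remark}
If one asks only for the existence of controllable weights on an undirected graph, leader-follower connectivity is enough. Indeed, if $\sum_e\bar w_e<\infty$, then $L$ is compact and has no a.c.\ spectrum, so Lemma \ref{l:sing} gives $\N=\{0\}$ almost surely. Ray dilations therefore describe exactly when ``for some weights'' ceases to imply ``for almost all weights''.
\end{remark}

\section{Structural Controllability of Multi-agent Systems with Directed Topology}\label{s:dir}
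We now let $w_{ij}$ and $w_{ji}$ be separate parameters. The spectral theorem is no longer available, and the following lemma replaces Lemma \ref{l:sing}. Arguments with coprime minors are classical for matrices with independent entries \cite{murota}. Here the diagonal of $L$ depends on the other entries.

\begin{lemma}\label{l:coprime}
Let $\G$ be directed and leader-follower connected. Let $X\subset\bar U$ be finite, and suppose that $X\setminus\{k\}$ has a matching onto $Y=\Gamma(X)$ for every $k\in X$. Then the polynomials
\[
\Delta_k(w,z)=\det(L-zI)_{Y,X\setminus\{k\}},\qquad k\in X,
\]
have no nonconstant common factor in $\mathbb Q[w,z]$.
\end{lemma}

\subsection*{Proof of Lemma \ref{l:coprime}}
In row $i$ of $(L-zI)_{Y,X}$, replace $z$ by a separate variable $z_i$, and call the new minors $\tilde\Delta_k$. The nonzero entries are now $-w_{ij}$ and $\sum_jw_{ij}-z_i$. They are linearly independent, so they can be taken as part of a system of coordinates. Each $\tilde\Delta_k$ is nonzero because of the matching, and it involves only the entries outside column $k$. A common factor of all $\tilde\Delta_k$ therefore involves no coordinate and is constant.

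For each $i\in Y$, $\tilde\Delta_k$ is homogeneous in the group of variables consisting of $z_i$ and the $w_{ij}$. Setting all $z_i=1$ gives $\Delta_k(w,1)$. A nonconstant common factor of the $\Delta_k(w,1)$ could be homogenized, group by group, into one of the $\tilde\Delta_k$. Hence there is none. Since the $\Delta_k(w,z)$ are homogeneous, any common factor is a constant times a power of $z$. But $\Delta_k(w,0)\ne0$ by Lemma \ref{l:minor}. \hfill$\blacksquare$

\begin{thrm}\label{t:dir}
Let $\G$ be directed and locally finite, and let $S$ be arbitrary. The system \eqref{e:sys} is structurally controllable if and only if it has no vertex dilation. If it has one, there is a box in which no choice of weights is controllable.
\end{thrm}

\subsection*{Proof of Sufficiency}
The set of nodes that cannot be reached from $S$ has empty boundary, so it would be a vertex dilation if it were nonempty. Thus the network is leader-follower connected.

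Fix algebraically independent weights. We show that $\R$ contains every $\delta_v$. Let $q_v$ be the class of $\delta_v$ in the quotient of the finitely supported vectors by $\R$, and let $Z$ be the map induced by $L$. Then \eqref{e:rel} holds. Suppose that $U=\{v:q_v\ne0\}\subset F$ is nonempty.

Assume first that some finite $X\subset\bar U$ has $|\Gamma(X)|<|X|$, and take a minimal one. Then $Y=\Gamma(X)$ is nonempty, $|Y|=|X|-1$, and each $X\setminus\{k\}$ has a matching onto $Y$ by Proposition \ref{p:hall}. By Lemma \ref{l:coprime} and Gauss's lemma, there are $a_k\in\mathbb Q[w,z]$ such that $\sum_ka_k\Delta_k$ is a nonzero polynomial in $w$ alone. It does not vanish at our weights. Lemma \ref{l:elim} then gives $q_i=0$ for $i\in Y$, a contradiction.

Hence Hall's condition holds, and $\bar U$ has a matching $m_0$. Since $U$ is not a ray dilation, Lemma \ref{l:match}(b) gives a finite nonempty $X$ matched onto $Y=\Gamma(X)$. Necessarily $m_0(X)=Y$. Any matching of $X$ can therefore be combined with $m_0$ outside $X$ into a matching of $\bar U$. By Lemma \ref{l:match}(a), it has no fixed point. Consequently, no nonzero term in the expansion of $\det(L-zI)_{Y,X}$ contains an entry $L_{jj}-z$. This determinant thus equals the constant $\det L_{Y,X}$, which is nonzero by Lemma \ref{l:minor}. Lemma \ref{l:elim} again gives $q_i=0$ for $i\in Y$, a contradiction.

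\subsection*{Proof of Necessity}
Let an outlet of $U$ miss $u\in U$. If no link enters $u$, then $\delta_u\in\N$ for all weights. Otherwise, fix a link $k\to u$. Let $w^0_e=1$ on this link and on the links of the outlet, and $w_e^0=0$ elsewhere. Let $L_0$ be the corresponding Laplacian, and put $T_0=I-L_0^\top$.

If $i\in U$ lies on the outlet and has predecessor $j$, then $T_0\delta_i=\delta_j$. For the other $i\in U\setminus\{u\}$, we have $T_0\delta_i=\delta_i$. Hence $T_0$ maps $\ell^2(U\setminus\{u\})$ isometrically onto $\ell^2(\bar U\setminus\{u\})$. Since $T_0\delta_u=\delta_k$ lies in the latter space, there is $y^0\in\ell^2(U)$ with $y^0_u=1$ and $T_0y^0=0$.

For a bounded operator $H:\ell^2(U)\to\ell^2(\bar U)$, consider the equation
\[
(\lambda I-H)(y^0+\xi)=0,\qquad \xi\in\ell^2(U\setminus\{u\}),\ \lambda\in\mathbb R .
\]
It holds at $\xi=0$, $\lambda=1$, $H=L_0^\top$. The derivative in $(\xi,\lambda)$ at this point is $(\xi',\lambda')\mapsto T_0\xi'+\lambda'y^0$, which is an isomorphism onto $\ell^2(\bar U)$. By the implicit function theorem, the equation is solvable for every $H$ near $L_0^\top$.

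For weights in the box \eqref{e:box}, $L^\top$ maps $\ell^2(U)$ into $\ell^2(\bar U)$, and $\|L-L_0\|\le2\sum_e\varepsilon_e$. If this sum is small enough, $L^\top$ has an eigenvector supported in $U$ for all weights in the box. Such a vector lies in $\N$. \hfill$\blacksquare$

\begin{example}
Take a ray $v_0,v_1,\ldots$ with the leader $v_0$, and attach one extra follower to $v_1$. With symmetric weights, this network is structurally controllable by Corollary \ref{c:fin}. If the two directions of each link have independent weights, it is not, because the ray is an outlet of $F$ that misses the extra follower. No finite graph shows this difference, since there both theorems reduce to leader-follower connectivity.
\end{example}

\section{Controllability of Multi-agent Systems under Identically Distributed Weights}\label{s:iid}
The intervals in \eqref{e:box} shrink at infinity, and the weights off the rays tend to zero. We now ask what happens when all links are equally uncertain. In this section, $\G$ is undirected, connected and infinite, with bounded degree. The weights are independent and have a common density on a bounded interval.

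Let $J$ be a compact interval that contains the spectrum of $L$ for all weights. Let $\mathbb M$ be the product of the normalized Lebesgue measure on $J$ and the law of the weights. The boundary values $g_{\phi\psi}(\lambda)$ associated with $L$ are defined $\mathbb M$-almost everywhere.

\begin{lemma}\label{l:decay}
For each real $\phi\in\ell^2(V)$, $g_{\phi c_e}\to0$ in $\mathbb M$-measure as the link $e$ leaves every finite set.
\end{lemma}

\subsection*{Proof of Lemma \ref{l:decay}}
Replace $w_e$ by an independent copy $w'_e$, put $\tau=w_e'-w_e$, and mark the new boundary values by a prime. By \eqref{e:rank1},
\begin{equation}\label{e:infl}
\tau\,g_{\phi c_e}^2=(g_{\phi\phi}-g'_{\phi\phi})(1+\tau g_{c_ec_e}).
\end{equation}
Being measurable, $g_{\phi\phi}$ can be approximated in measure by functions of $\lambda$ and finitely many weights. The replacement preserves $\mathbb M$, and it leaves such a function unchanged for all but finitely many $e$. Hence $g_{\phi\phi}-g'_{\phi\phi}\to0$ in measure. By \eqref{e:weak}, the last factor in \eqref{e:infl} is bounded in measure, uniformly in $e$. The law of $\tau$ does not depend on $e$ and has no atom at zero. The claim follows. \hfill$\blacksquare$

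\begin{thrm}\label{t:iid}
Under the assumptions of this section, the following hold.
\begin{enumerate}
\item[(a)] If $\kappa(\G)<\infty$, then almost surely any single leader makes \eqref{e:sys} controllable.
\item[(b)] If $\G$ is periodic, then one of the following events has probability one:
\begin{enumerate}
\item[(i)] $L$ has no a.c.\ spectrum, and any single leader makes \eqref{e:sys} controllable;
\item[(ii)] $L$ has a.c.\ spectrum, all of infinite multiplicity, and no finite set of leaders makes \eqref{e:sys} controllable.
\end{enumerate}
\item[(c)] For each $K\ge2$ there is $\varepsilon>0$ such that (ii) holds on the regular tree of degree $K+1$ whenever the weights lie in $[1-\varepsilon,1+\varepsilon]$.
\end{enumerate}
\end{thrm}

For random Schr\"odinger operators, absence of a.c.\ spectrum on strips is classical \cite{ks}, and its presence on trees at weak disorder is known from \cite{klein}, \cite{asw} and \cite{klw}. Our proof of (c) is the argument of \cite{asw} adapted to Laplacian weights. The main new statement is (b).

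\subsection*{Proof of Part (a)}
Fix a node $o$ and the ball $V_n$ about it. By Proposition \ref{p:menger}(a), a set $X$ of at most $\kappa(\G)$ nodes meets all rays from $V_n$. Let $W$ be the union of $X$ and the finite components of $\G-X$. It is finite and contains $V_n$. Each link leaving $W$ has one end in $X$ and the other outside $V_n$. The number of these links is therefore bounded independently of $n$.

The function $\psi_v=g_{\delta_v\delta_o}(\lambda)$ solves $(L-\lambda)\psi=\delta_o$. Multiply this equation by $\overline{\psi_v}$, sum over $v\in W$, and take imaginary parts. The links inside $W$ contribute real terms, so
\[
\im g_{\delta_o\delta_o}\le\sum_{\substack{e=\{v,v'\}\\ v\in W,\ v'\notin W}}w_e\,|g_{\delta_v\delta_o}|\,|g_{\delta_oc_e}| .
\]
By \eqref{e:weak} and Lemma \ref{l:decay}, the right side tends to zero in measure as $n\to\infty$. Thus $\im g_{\delta_o\delta_o}=0$ almost everywhere for every $o$, and $L$ almost surely has no a.c.\ spectrum. Lemma \ref{l:sing} completes the proof.

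\subsection*{Proof of Part (b)}
Since $\G$ is periodic, automorphisms move any finite set of links arbitrarily far away. Hence every link has an infinite orbit, and every invariant event of the weights has probability zero or one. The multiplicity $\rho$ is invariant. For almost every $\lambda$, it is therefore almost surely equal to a constant $\bar\rho(\lambda)$. We claim that $J_0=\{\lambda\in J:0<\bar\rho(\lambda)<\infty\}$ is Lebesgue null.

Suppose not. The vectors $c_e$ span a dense subspace, because a vector orthogonal to all of them is constant and $V$ is infinite. They thus cannot all be orthogonal to the a.c.\ subspace belonging to $J_0$. Hence there are a link $e$ and numbers $a,p>0$ with
\begin{equation}\label{e:diag}
\mathbb M\{\lambda\in J_0,\ \im g_{c_ec_e}>a\}=p .
\end{equation}
The same equality holds for every link in the orbit of $e$. By Lemma \ref{l:decay}, we can choose links $e_1,e_2,\ldots$ in this orbit so that the values $g_{jk}=g_{c_{e_j}c_{e_k}}$ satisfy
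\[
\mathbb M\{|g_{jk}|>2^{-k}a/k\text{ for some }j<k\}\le2^{-k}.
\]
By the Borel--Cantelli lemma, almost everywhere these events occur for only finitely many $k$. By \eqref{e:diag}, on a set of measure at least $p$ we have $\lambda\in J_0$ and $\im g_{kk}>a$ for infinitely many $k$. On that set, keep only sufficiently large indices with this property. The off-diagonal entries in row $k$ of $[\im g_{jk}]$ then have total modulus at most $2^{1-k}a\le a$. Every finite principal submatrix is thus strictly diagonally dominant and invertible. Hence $\rho=\infty$ on that set, contrary to the definition of $J_0$.

So $\bar\rho\in\{0,\infty\}$ almost everywhere. If $\bar\rho=0$ almost everywhere, (i) follows from Lemma \ref{l:sing}. Otherwise, almost surely $\rho=\infty$ on a set of positive Lebesgue measure. Controllability implies $\rho\le|S|$ almost everywhere, so (ii) holds.

\subsection*{Proof of Part (c)}
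Root the tree. For a nonroot node $v$, let $w_v$ be the weight of the link to its parent. Let $L^v$ be the principal submatrix of $L$ on $v$ and its descendants, and put $\zeta_v=w_v^2\,[(L^v-z)^{-1}]_{vv}$, where $z=\lambda+{\rm i}\eta$. The Schur complement formula gives
\begin{equation}\label{e:rec}
w_v^2/\zeta_v=L_{vv}-z-\sum_j\zeta_j ,
\end{equation}
where $j$ runs over the $K$ children of $v$. The $\zeta_j$ are independent of one another, and each has the law of $\zeta_v$. With $a_v=\im\zeta_v>0$, the imaginary part of \eqref{e:rec} reads
\begin{equation}\label{e:imrec}
\frac{w_v^2}{K|\zeta_v|^2}=\frac{\eta+\sum_ja_j}{Ka_v}.
\end{equation}
Let $\gamma(z)$ be the expected logarithm of the left side. For $z$ in a compact subset of the upper half-plane, $a_v$ and $|\zeta_v|$ are bounded above and below by positive constants. Thus $\gamma$ is harmonic, and
\begin{equation}\label{e:jensen}
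\gamma=\mathbb E\log\Big(1+\frac{\eta}{\sum_ja_j}\Big)+\mathbb E\log\frac{K^{-1}\sum_ja_j}{(\prod_ja_j)^{1/K}} .
\end{equation}
Both integrands are nonnegative.

Fix a nondegenerate compact interval $J_1\subset(K+1,K+1+K^{-1/2})$ with midpoint $\lambda_0$. Suppose that (i) holds for a sequence of laws with $\varepsilon_n\to0$, and let $\gamma_n$ be their functions. For fixed $z$, $\zeta_v$ converges uniformly to a root of $K\zeta^2-(K+1-z)\zeta+1=0$. At $z=\lambda_0$ both roots have modulus $K^{-1/2}$. Therefore
\[
\lim_{\eta\downarrow0}\lim_{n\to\infty}\gamma_n(\lambda_0+{\rm i}\eta)=0 .
\]
A nonnegative harmonic function dominates the Poisson integral of its boundary values. Hence the essential infimum over $J_1$ of the boundary values of $\gamma_n$ tends to zero. By the Kato--Rosenblum theorem, $L^v$ has no a.c.\ spectrum. So for almost every $\lambda$, $a_v\to0$ almost surely as $\eta\downarrow0$. We can thus choose $z_n=\lambda_n+{\rm i}\eta_n$ with $\lambda_n\in J_1$ and $\eta_n\to0$, such that $\gamma_n(z_n)\to0$ and $a_v\to0$ in probability.

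By \eqref{e:jensen}, $\eta_n/\sum_ja_j\to0$ and $a_j/a_{j'}\to1$ in probability. Since $a_j$ and $a_{j'}$ are independent with the same law, each of them divided by the median of that law tends to one in probability. The same is then true of $a_v$. Now \eqref{e:imrec} gives $K|\zeta_v|^2\to1$. As $a_v\to0$, the variables $\zeta_v$ and $\zeta_j$ approach the set $\{\pm K^{-1/2}\}$ in probability. By \eqref{e:rec}, the distance from $K+1-\lambda_n$ to $K^{-1/2}\mathbb Z$ tends to zero. This contradicts the choice of $J_1$. \hfill$\blacksquare$

\begin{remark}
With $\delta_v$ in place of $c_e$, the proofs of Lemma \ref{l:decay} and of $\bar\rho\in\{0,\infty\}$ apply to the Anderson model on $\mathbb Z^d$ with independent bounded potentials that have a common density. Its a.c.\ spectrum, if present, therefore has infinite multiplicity. Together with \cite{jl}, this shows that its spectrum is almost surely simple if and only if it is almost surely purely singular.
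\end{remark}

\section{Controllability of Multi-agent Systems under Randomly Placed Leaders}\label{s:rand}
We have seen that infinitely many leaders can be necessary. The last result shows that, for a given law of the weights, an arbitrarily small fraction of the agents is enough.

\begin{thrm}\label{t:rand}
Let $\G$ be undirected, connected, infinite and locally finite, and fix an admissible law. Let each node be a leader with probability $p>0$, independently of the other nodes and of the weights. Then \eqref{e:sys} is almost surely controllable.
\end{thrm}

\subsection*{Proof of Theorem \ref{t:rand}}
Apply Lemma \ref{l:sing} to each single leader. Almost surely the weights are such that $\N$ lies in the a.c.\ subspace for every nonempty leader set. Fix such weights, and let $Q_S$ be the projection onto the space $\N$ of the leader set $S$. By separability, it suffices to show that $y=Q_S\phi$ vanishes almost surely for each fixed $\phi$ in the a.c.\ subspace.

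Take finite sets $V_n\uparrow V$ and put $y^n=Q_{S\cap V_n}\phi$. Then $y^n\to y$ and $\|y^n\|\le\|\phi\|$. The vector $y^n$ takes finitely many values, all in the a.c.\ subspace, and it is independent of $S\setminus V_n$. Since $e^{{\rm i}tL}y$ vanishes on $S$ and $e^{{\rm i}tL}$ is unitary,
\begin{align*}
\mathbb E\|y^n-y\|^2&\ge\mathbb E\sum_{v\in S\setminus V_n}|(e^{{\rm i}tL}y^n)_v|^2\\
&=p\,\mathbb E\Big(\|y^n\|^2-\sum_{v\in V_n}|(e^{{\rm i}tL}y^n)_v|^2\Big).
\end{align*}
By Wiener's theorem, the time average of the last sum tends to zero. Hence $p\,\mathbb E\|y^n\|^2\le\mathbb E\|y^n-y\|^2$. Letting $n\to\infty$ gives $y=0$ almost surely. \hfill$\blacksquare$

\begin{remark}
The random leader set may still leave a ray dilation. This agrees with Theorem \ref{t:und}, because the box \eqref{e:box} is chosen after the leaders are known.
\end{remark}

\section{Conclusion}\label{s:con}
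Necessary and sufficient graph-theoretic conditions were obtained for the structural controllability of locally finite consensus networks, understood as almost sure approximate controllability under every admissible law. Undirected networks must be leader-follower connected and free of ray dilations, while directed networks must be free of vertex dilations. For identically distributed weights on periodic graphs of bounded degree, the number of leaders needed is one or infinite. We have not determined which of these two cases holds on $\mathbb Z^d$ for $d\ge2$. Other open directions are infinite structured systems without the diagonal terms of the consensus law, and quantitative bounds on the energy in Proposition \ref{p:trunc}.

\end{document}
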